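# Reasoning about Expectation: A Short Proof of Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella axiomatized a propositional logic of expectation for four representations of uncertainty. The hard case is lower expectation with respect to a nonempty set of probability measures, where their completeness proof combines linear programming, Walley's natural extension, and Huber's representation theorem. We give a proof that replaces all three by one elementary induction, Fourier–Motzkin elimination, which we carry out in full. The elimination produces both the finitely many provable inequalities that are needed and the measures in the model. We also give short proofs for probability measures, belief functions, and possibility measures, in the last two cases after correcting two misprints in the axioms. The proofs work with either real or integer coefficients.

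## 1 INTRODUCTION

When uncertainty is represented by a set of probability measures, a gamble has a *lower expectation*, the infimum of its expected values. Lower expectation is monotone, superadditive, and positively affinely homogeneous. Halpern and Pucella [2002] (henceforth HP) showed that these three properties, together with reasoning about linear inequalities, suffice to prove every valid Boolean combination of linear inequalities between lower expectations. They obtained similar results for probability measures, belief functions, and possibility measures. In those cases, however, expectation is determined by the likelihood of events, so the problem is much easier.

The difficulty with lower expectation is that the axioms have infinitely many instances, even over a finite set of worlds, while a derivation can use only finitely many. HP's argument, given in detail in [Halpern and Pucella 2007], has three substantial ingredients. Linear programming isolates a finite set of constraints. Walley's [1991] natural extension passes from values on finitely many gambles to a function on all gambles. Huber's [1981] theorem then represents such a function by a set of measures. We know of no other proof of their theorem.

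Here we solve for the measures directly. Suppose that a formula mentions $k$ gambles. For each $i\le k$, we ask for one measure that gives every gamble at least its alleged lower expectation, and gives the $i$th gamble exactly that value. This is a finite linear system in which the alleged values appear only on the right-hand sides. We can therefore eliminate the unknown measure without knowing these values. Finitely many inequalities between them remain, and each follows from the axioms in one line. No function on all gambles is constructed, and no extension, separation, or representation theorem is invoked.

The elimination method is due to Fourier and Motzkin, and is a standard route to Farkas' lemma (see [Schrijver 1986]). Our contribution is the observation that, applied to these $k$ systems, it does the whole job. Several earlier works use related ideas. Reducing completeness to a finite linear system goes back to Fagin, Halpern, and Megiddo [1990] (henceforth FHM), whose pattern we follow in the three easier cases. That a coherent lower prevision is attained at each gamble by a dominating measure is part of Walley's [1991] lower envelope theorem. Quaeghebeur [2010, 2015] describes the coherent lower previsions on a finite set of gambles by finitely many linear constraints, using polytope theory, including projection. His results offer another way to obtain finiteness, but they start from Walley's theory and do not concern derivability. Abramsky and Hardy [2012] eliminate an unknown distribution from a symbolic system to obtain complete sets of Bell inequalities. Ibeling, Icard, Mierzewski, and Mossé [2023] use variable elimination to prove completeness for logics of a single probability measure.

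Section 2 recalls the four notions of expectation. Section 3 recalls the logic and gives a criterion for completeness. Section 4 proves the four axiomatization theorems (Theorems 5.1–5.4 of HP). The main argument is in Section 4.2 and does not depend on the other three cases. We do not revisit HP's results on expressive power, gamble inequalities, or complexity.

## 2 EXPECTATION FUNCTIONS

A *gamble* on a nonempty set $W$ is a function from $W$ to $\mathbb R$ with finitely many values. Gambles are added, scaled, and compared pointwise. We write $X_U$ for the indicator function of $U\subseteq W$, and identify each real number with a constant gamble.

### 2.1 PROBABILITY MEASURES AND SETS OF MEASURES

For a probability measure $\mu$, let $E_\mu(X)=\sum_x x\,\mu(X=x)$. This function is linear and monotone, and $E_\mu(1)=1$. For a nonempty set $\mathcal P$ of probability measures, let $\underline E_{\mathcal P}(X)=\inf_{\mu\in\mathcal P}E_\mu(X)$. Taking infima gives the following facts at once.

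**Proposition 2.1:** *The function $E=\underline E_{\mathcal P}$ is*

(a) *monotone: $E(X)\le E(Y)$ if $X\le Y$;*

(b) *superadditive: $E(X+Y)\ge E(X)+E(Y)$;*

(c) *positively affinely homogeneous: $E(aX+b)=aE(X)+b$ if $a\ge0$.*

### 2.2 BELIEF FUNCTIONS AND POSSIBILITY MEASURES

Let $\nu:2^W\to[0,1]$ satisfy $\nu(\emptyset)=0$ and $\nu(W)=1$. It is a *belief function* if, for all $n\ge 1$ and $U_1,\dots,U_n\subseteq W$,

$$\nu\Big(\bigcup_{i=1}^n U_i\Big)\ \ge \sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}\,\nu\Big(\bigcap_{i\in I}U_i\Big).\tag{1}$$

It is a *possibility measure* if $\nu(\bigcup_iU_i)=\sup_i\nu(U_i)$ for every nonempty family of sets. In both cases $U\subseteq V$ implies $\nu(U)\le\nu(V)$. (For belief functions, apply (1) to $U$ and $V\setminus U$.)

Expectation is given by Choquet's [1953] formula.[^1] If $X$ takes the values $x_1<\dots<x_m$, then

$$E_\nu(X)=x_1+\sum_{r=1}^{m-1}(x_{r+1}-x_r)\,\nu(X>x_r).\tag{2}$$

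Equivalently, for any $c\le x_1$,

$$E_\nu(X)=c+\int_c^\infty\nu(X>x)\,dx.\tag{3}$$

**Proposition 2.2:** *Let $\nu$ be a belief function or a possibility measure.*

(a) *$E_\nu$ is monotone and positively affinely homogeneous.*

(b) *If $U_1\supseteq\dots\supseteq U_n$ and $b_1,\dots,b_n\ge0$, then $E_\nu(\sum_i b_iX_{U_i})=\sum_i b_i\nu(U_i)$. In particular, $E_\nu(X_U)=\nu(U)$.*

(c) *If $\nu$ is a belief function, then for all gambles $Y_1,\dots,Y_n$,*
$$E_\nu(\max_i Y_i)\ge\sum_{\emptyset\neq I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}E_\nu(\min_{i\in I}Y_i).$$

**Proof:** Monotonicity follows from (3), and homogeneity from (2). For (b), use (3) with $c=0$. The set where the gamble exceeds $x$ is $U_i$ if $b_1+\dots+b_{i-1}\le x<b_1+\dots+b_i$, and is empty if $x\ge b_1+\dots+b_n$. For (c), choose $c$ below all values of the $Y_i$, apply (1) to the sets $\{Y_i>x\}$, and integrate. The constants in (3) cancel because $\sum_{I\ne\emptyset}(-1)^{|I|+1}=1$. ∎

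## 3 THE LOGIC OF EXPECTATION

### 3.1 SYNTAX AND SEMANTICS

Coefficients come from a fixed set $K$, which may be $\mathbb R$ (as in HP) or $\mathbb Z$ (as in their journal version). Propositional formulas are built from primitive propositions and *true* using $\wedge$ and $\neg$. A *propositional gamble* is a formal sum $\gamma=b_1\varphi_1+\dots+b_n\varphi_n$, where the $\varphi_i$ are propositional formulas. Such sums are added and scaled in the obvious way, and $\varphi$ is identified with $1\varphi$.

The language $\mathcal L^E$ consists of the Boolean combinations of inequalities
$$a_1e(\gamma_1)+\dots+a_ke(\gamma_k)\ge b.$$
A *linear expression* has the form $\sum_j a_je(\gamma_j)+c$. For linear expressions $s$ and $t$, the formulas $s\ge t$, $s\le t$, and $s=t$ are the usual abbreviations, with a dummy term $0e(\mathit{true})$ added if necessary.

A *valuation* is an arbitrary assignment $v$ of real numbers to the terms $e(\gamma)$. It gives a value $v(t)$ to each linear expression $t$, and hence a truth value to each formula.

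A *structure* $M$ consists of a nonempty set of worlds, a truth assignment $\pi(w)$ for each world $w$, and a representation of uncertainty. The classes $\mathcal M^{prob}$, $\mathcal M^{lp}$, $\mathcal M^{bel}$, and $\mathcal M^{poss}$ use, respectively, a probability measure, a nonempty set of probability measures, a belief function, and a possibility measure. Reading each propositional formula as an indicator function turns $\gamma$ into a gamble on the worlds of $M$. Let $v_M(e(\gamma))$ be its expectation as defined in Section 2 (its lower expectation, if $M\in\mathcal M^{lp}$). Then $M\models f$ means that $v_M$ satisfies $f$.

### 3.2 A CRITERION FOR COMPLETENESS

All four axiom systems contain the following.

**Taut.** All instances of propositional tautologies.

**MP.** From $f$ and $f\Rightarrow g$ infer $g$.

**Ineq.** All instances of valid formulas about linear inequalities, that is, all formulas satisfied by every valuation.

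Suppose that $g_1,\dots,g_m$ are provable and that every valuation satisfying them satisfies $f$. Then $f$ is provable, since $g_1\Rightarrow(\dots\Rightarrow(g_m\Rightarrow f))$ is an instance of **Ineq**. Thus we may add, rearrange, and chain provable inequalities freely. The same observation gives our criterion.

**Lemma 3.1:** *Let AX be a system containing **Ineq** and **MP**, and let $\mathcal M$ be a class of structures. Suppose that for all $\gamma_1,\dots,\gamma_k$ with $k\ge1$ there is a finite set $G$ of AX-provable formulas such that each valuation satisfying $G$ agrees on $e(\gamma_1),\dots,e(\gamma_k)$ with $v_M$ for some $M\in\mathcal M$. Then AX is complete with respect to $\mathcal M$.*

**Proof:** Let $f$ be valid in $\mathcal M$, and take $G$ for the terms occurring in $f$. A valuation satisfying $G$ agrees on these terms with some $v_M$, so it satisfies $f$. Hence $f$ is provable. ∎

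## 4 AXIOMATIZING EXPECTATION

We keep HP's names for the axioms. Say that $\gamma\le\gamma'$ is *valid* if it holds under every truth assignment. The four systems share the axiom of monotonicity:

**E5.** $e(\gamma)\le e(\gamma')$ if $\gamma\le\gamma'$ is valid.

If $\gamma$ and $\gamma'$ agree under every truth assignment, two uses of **E5** prove $e(\gamma)=e(\gamma')$. We call this step *replacement*.

Each completeness proof constructs the set $G$ of Lemma 3.1, so fix $\gamma_1,\dots,\gamma_k$ for the rest of the paper. Let $W$ be the finite set of truth assignments to the primitive propositions occurring in them. Let $\pi(w)$ extend $w$ by making all other primitive propositions false. Every structure that we build uses this $W$ and $\pi$. Write $X_j$ for the gamble on $W$ denoted by $\gamma_j$. For each $U\subseteq W$, choose a formula $\varphi_U$ over the same primitive propositions that is true exactly on $U$.

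### 4.1 PROBABILITY MEASURES

The system $\mathbf{AX}^{prob}$ consists of **Taut**, **MP**, **Ineq**, **E5**, and four axioms expressing linearity and normalization:

**E1.** $e(\gamma+\gamma')=e(\gamma)+e(\gamma')$.

**E2.** $e(a\varphi)=ae(\varphi)$.

**E3.** $e(\mathit{false})=0$.

**E4.** $e(\mathit{true})=1$.

**Theorem 4.1:** [Halpern and Pucella 2002] *A formula of $\mathcal L^E$ is provable in $\mathbf{AX}^{prob}$ iff it is valid in $\mathcal M^{prob}$.*

**Proof:** Soundness follows from the properties of $E_\mu$ in Section 2.1. For completeness, let $G$ consist of
$$e(\varphi_{\{w\}})\ge0,\qquad \sum_{w}e(\varphi_{\{w\}})=1,\qquad e(\gamma_j)=\sum_wX_j(w)\,e(\varphi_{\{w\}}),$$
for $w\in W$ and $j\le k$. The inequalities follow from **E3** and **E5**. The equations follow from **E1**, **E2**, **E4**, and replacement. If $v$ satisfies $G$, then $\mu(w)=v(e(\varphi_{\{w\}}))$ defines a probability measure with $E_\mu(X_j)=v(e(\gamma_j))$ for all $j$. ∎

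### 4.2 SETS OF PROBABILITY MEASURES

The system $\mathbf{AX}^{lp}$ consists of **Taut**, **MP**, **Ineq**, **E5**, and three axioms expressing parts (b) and (c) of Proposition 2.1:

**E6.** $e(\gamma+\gamma')\ge e(\gamma)+e(\gamma')$.

**E7.** $e(a\gamma+b\,\mathit{true})=ae(\gamma)+b$ if $a\ge0$.

**E8.** $e(a\gamma+b\,\mathit{false})=ae(\gamma)$ if $a\ge0$.

**Theorem 4.2:** [Halpern and Pucella 2002] *A formula of $\mathcal L^E$ is provable in $\mathbf{AX}^{lp}$ iff it is valid in $\mathcal M^{lp}$.*

The proof needs one lemma, which is Fourier–Motzkin elimination with symbolic right-hand sides. A *constraint* is a pair $(X,t)$, where $X:W\to K$ and $t$ is a linear expression. A vector $\mu\in\mathbb R^W$ *solves* it under a valuation $v$ if
$$\mu\cdot X\ge v(t),\qquad\text{where }\mu\cdot X=\sum_w\mu(w)X(w).$$
A *combination* of constraints is a componentwise linear combination with nonnegative coefficients from $K$.

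**Lemma 4.3:** *For every finite set $S$ of constraints, there is a finite set $T$ of linear expressions such that*

(a) *$(0,t)$ is a combination of constraints in $S$ for each $t\in T$;*

(b) *if $v$ is a valuation with $v(t)\le0$ for all $t\in T$, then some $\mu\in\mathbb R^W$ solves all of $S$ under $v$.*

**Proof:** We use induction on the number of worlds at which some gamble in $S$ is nonzero. If there are none, take $T=\{t:(0,t)\in S\}$.

Otherwise, choose such a world $w$. Let $S'$ consist of the constraints in $S$ whose gamble vanishes at $w$, together with
$$(bX+aY,\ bs+at)\tag{4}$$
for all $(X,s),(Y,t)\in S$ with $X(w)=a>0$ and $Y(w)=-b<0$. The gambles in $S'$ vanish at $w$, and also wherever all the gambles in $S$ vanish. So the induction hypothesis gives a set $T$ for $S'$. We show that the same $T$ works for $S$.

Part (a) holds because each member of $S'$ is a combination of members of $S$. For (b), let $\mu$ solve $S'$ under $v$, and consider adding a number $r$ to $\mu(w)$. Constraints whose gamble vanishes at $w$ remain solved. Constraints $(X,s)$ and $(Y,t)$ as above require, respectively,
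$$r\ge\frac{v(s)-\mu\cdot X}{a}\qquad\text{and}\qquad r\le\frac{\mu\cdot Y-v(t)}{b}.$$
The fact that $\mu$ solves (4) says exactly that this lower bound is at most this upper bound. Since this holds for every pair, and there are finitely many bounds, some $r$ meets them all. ∎

**Proof of Theorem 4.2:** Soundness follows from Proposition 2.1. For completeness, let $S_i$, for $i=1,\dots,k$, consist of the constraints
$$(X_{\{w\}},0)\ \ (w\in W),\qquad(1,1),\qquad(-1,-1),$$
$$(X_j,e(\gamma_j))\ \ (j\le k),\qquad(-X_i,-e(\gamma_i)).$$
The first line says that $\mu$ is a probability measure. The second says that $E_\mu(X_j)\ge v(e(\gamma_j))$ for all $j$, with equality for $j=i$. Let $T_i$ be the set given by Lemma 4.3 for $S_i$, and let $G$ consist of the formulas $t\le0$ for $t\in T_1\cup\dots\cup T_k$. We check the two requirements of Lemma 3.1.

*A valuation satisfying $G$ agrees with a structure.* If $v$ satisfies $G$, then each $S_i$ has a solution $\mu_i$ under $v$. Put $\mathcal P=\{\mu_1,\dots,\mu_k\}$. For each $j$,
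$$\underline E_{\mathcal P}(X_j)=\min_iE_{\mu_i}(X_j)=v(e(\gamma_j)),$$
the minimum being attained at $i=j$.

*The formulas in $G$ are provable.* Let $t\in T_i$. Since $(0,t)$ is a combination of constraints in $S_i$, there are a gamble $Y\ge0$, coefficients $a,a_1,\dots,a_k\ge0$, and a coefficient $c$ of either sign such that
$$0=Y+c+\sum_ja_jX_j-aX_i,\qquad t=c+\sum_ja_je(\gamma_j)-ae(\gamma_i).$$
By the first equation, $\sum_ja_j\gamma_j+c\,\mathit{true}\le a\gamma_i$ is valid. Nonnegative coefficients can be moved across $e$, by **E7** with $b=0$ and replacement. Hence **E6**, **E7**, and **E5** prove
$$\sum_ja_je(\gamma_j)+c\ \le\ e\Big(\sum_ja_j\gamma_j+c\,\mathit{true}\Big)\ \le\ e(a\gamma_i)\ =\ ae(\gamma_i).\tag{5}$$
Comparing the two ends gives $t\le0$. ∎

The inequalities proved in (5) are instances of Walley's coherence condition. A single finite set of them serves for all valuations because the multipliers in (4) depend only on the gambles, and never on $v$. Note also that the proof uses neither **Taut** nor **E8**.

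### 4.3 BELIEF FUNCTIONS

As in HP, $\gamma\vee\gamma'$ and $\gamma\wedge\gamma'$ abbreviate propositional gambles that denote the pointwise maximum and minimum. By replacement, it does not matter which ones are chosen. The system $\mathbf{AX}^{bel}$ consists of **Taut**, **MP**, **Ineq**, **E5**, **E7**, **E8**, and the following two axioms, where $\eta_1,\dots,\eta_n$ are propositional gambles.[^2]

**E9.** $e(\eta_1\vee\dots\vee\eta_n)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{|I|+1}e(\bigwedge_{i\in I}\eta_i)$.

**E10.** $e(\sum_{i=1}^nb_i\varphi_i)=\sum_{i=1}^nb_ie(\varphi_i)$ if all $b_i\ge0$ and $\varphi_{i+1}\Rightarrow\varphi_i$ is a tautology for all $i<n$.

**Theorem 4.4:** [Halpern and Pucella 2002] *With **E9** and **E10** as stated here, a formula of $\mathcal L^E$ is provable in $\mathbf{AX}^{bel}$ iff it is valid in $\mathcal M^{bel}$.*

**Proof:** Soundness follows from Proposition 2.2. For completeness, **E7** with $a=0$ and replacement give $e(b\,\mathit{true})=b$. Together with **E5**, this proves
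$$e(\varphi_\emptyset)=0,\qquad e(\varphi_W)=1,\qquad 0\le e(\varphi_U)\le1\quad(U\subseteq W).\tag{6}$$
Let $x_1<\dots<x_m$ be the values of $X_j$, and let $U_r=\{X_j>x_r\}$. These sets are nested, and $X_j=x_1+\sum_{r<m}(x_{r+1}-x_r)X_{U_r}$. So replacement, **E7**, and (if $m>1$) **E10** prove
$$e(\gamma_j)=x_1+\sum_{r<m}(x_{r+1}-x_r)\,e(\varphi_{U_r}).\tag{7}$$
Let $G_0$ consist of (6), and of (7) for each $j$. If $v$ satisfies $G_0$, put $\nu(U)=v(e(\varphi_U))$. Then $\nu$ takes values in $[0,1]$, with $\nu(\emptyset)=0$ and $\nu(W)=1$. By (2), $E_\nu(X_j)=v(e(\gamma_j))$ for all $j$.

It remains to make $\nu$ a belief function. Obtain $G$ from $G_0$ by adding (1), with each $\nu(U)$ written as $e(\varphi_U)$, for every list of *distinct* subsets of $W$. There are finitely many such formulas, and they follow from **E9** by replacement. They suffice because deleting a repeated set changes neither side of (1). Indeed, if $U_n=U_{n-1}$, then the terms indexed by $J\cup\{n\}$ and $J\cup\{n-1,n\}$ cancel for each $J\subseteq\{1,\dots,n-2\}$. ∎

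### 4.4 POSSIBILITY MEASURES

The system $\mathbf{AX}^{poss}$ is obtained from $\mathbf{AX}^{bel}$ by replacing **E9** with

**E11.** $(e(\varphi)\ge e(\psi))\Rightarrow(e(\varphi\vee\psi)=e(\varphi))$.

**Theorem 4.5:** [Halpern and Pucella 2002] *With **E10** as stated here, a formula of $\mathcal L^E$ is provable in $\mathbf{AX}^{poss}$ iff it is valid in $\mathcal M^{poss}$.*

**Proof:** Soundness follows from Proposition 2.2(a), (b) and the definition of a possibility measure. For completeness, take the set $G_0$ from the previous proof, whose derivation did not use **E9**. Obtain $G$ by adding
$$(e(\varphi_U)\ge e(\varphi_V))\Rightarrow(e(\varphi_{U\cup V})=e(\varphi_U))$$
for all $U,V\subseteq W$. These formulas follow from **E11** by replacement. If $v$ satisfies $G$, then the function $\nu$ defined there also satisfies $\nu(U\cup V)=\max(\nu(U),\nu(V))$. Since $W$ is finite, $\nu$ is a possibility measure. As before, $E_\nu(X_j)=v(e(\gamma_j))$ for all $j$. ∎

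[^1]: HP give two equivalent definitions for a belief function $\nu$. The other is the infimum of $E_\mu(X)$ over the finitely additive probability measures $\mu\ge\nu$, which equals (2) [Schmeidler 1989]. We work with (2) throughout.

[^2]: The conference version of HP prints **E9** with $=$ in place of $\ge$, and **E10** without the condition $b_i\ge0$. These are evidently misprints: the properties that the axioms are meant to express, (4) and (5) in HP, have the form used here. Both corrections are needed for soundness. Take two worlds, with $p$ true in just one, and the belief function that is $0$ on all proper subsets. Then $e(p\vee\neg p)=1$ although $e(p)=e(\neg p)=e(p\wedge\neg p)=0$, and $e(-p)=-1\ne-e(p)$.
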